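\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Precise Asymptotics of Multi--Task Learning:\\ A Short Proof from Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi--task learning trains several related predictors together. Alrashdi, Dhifallah and Sifaou recently expressed the limiting generalization error of a standard convex multi--task formulation through a scalar min--max problem. Their derivation reduces an auxiliary Gaussian problem step by step, and it relies on a priori compactness, nonconvex duality and strict convexity of the limit. This paper gives a short, complete proof that needs none of these. We use Gordon's inequality only to compare two feasible sets. Bessel's inequality then shows that the scalar cost is a lower bound, and one explicit point shows that the bound is sharp. The proof allows nonsmooth convex losses, unequal sample sizes and a vanishing ridge penalty.
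\end{abstract}

\section{Introduction}
\subsection{Motivation}
A common way to share information among $T$ learning tasks is to penalize the distance of each weight vector from the average of all of them \cite{EP}. For misspecified perceptron models with Gaussian inputs, the main result of Alrashdi, Dhifallah and Sifaou \cite[Theorem 2]{ADS} determines the high--dimensional limit of the resulting generalization error. The limit is read off from a deterministic min--max problem in $3T$ scalar variables.

The proof outlined in \cite{ADS} starts from a multivariate convex Gaussian min--max theorem (CGMT). It then needs four further steps, whose justification is largely referred to other papers:
\begin{enumerate}
\item the primal and dual solutions must be confined to compact sets;
\item a nonconvex minimization over $T$ coupled spheres must be moved inside a maximization and solved by an extension of trust--region duality;
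\item the random scalar cost must converge uniformly, although its multipliers range over an unbounded open set, at whose boundary a matrix inverse blows up;
\item the limiting cost must be strictly convex, so that a consistency theorem for extremum estimators applies.
\end{enumerate}
Our purpose is to show that all four steps can be avoided.

\subsection{Summary of Contributions}
We never solve the auxiliary problem. We bound it from both sides, and the two bounds meet.

First, we treat the fitted values as free variables and ask only whether a given set contains a feasible point (Lemma \ref{lem:comp}). The dual variables then lie in unit balls by construction, and the conjugate of the loss never appears. Second, for each \emph{fixed} multiplier, the scalar cost is a lower bound by Bessel's inequality (Lemma \ref{lem:low}). This also explains the Hadamard product in the formula of \cite{ADS}: it is a Gram matrix. Third, we write down a point at which the lower bound is almost an equality (Lemma \ref{lem:up}). The first--order condition for the multiplier says exactly that this point has the prescribed norms. Convexity of the \emph{original} problem then locates its solution (Lemma \ref{lem:loc}) and, for a positive ridge penalty, shows that the scalar problem has only one solution (Lemma \ref{lem:uniq}).

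Beyond textbook facts, such as the bilinear minimax theorem and the law of large numbers, we quote two results. One is Gordon's inequality for finite arrays. The other is that pointwise convergence of convex functions is locally uniform.

\subsection{Related Work}
The theorem and its scalar problem are due to \cite{ADS}, and we know of no other proof. Gaussian comparison was applied to feasibility questions by Gordon \cite{G85,G88}. The reverse inequality under convexity goes back to Stojnic \cite{Sto} and was developed into the CGMT in \cite{TOH,TAH}. Versions with several independent matrices appear in \cite{DL,Akh}. Lemma \ref{lem:comp} is a feasibility form of these results and uses the same covariance computation. We include its proof.

Closest in method are \cite{KZSS,ZKSSS}. For a single task, they work with a norm constraint in the auxiliary problem, and \cite{ZKSSS} derives Moreau envelope bounds in this way. A Hilbert space form of the constraint is used in \cite{BK}. Other devices below are also known: testing an auxiliary problem at an explicit point \cite{MM}, inverse barriers \cite{FM}, trapping a convex minimizer inside a boundary \cite{HP}, and perturbing an objective to read off a statistic of its solution (see, e.g., \cite{GMH}). What we add is the treatment of the coupling between tasks by Bessel's inequality and its equality case, which lets these devices replace the four steps above.

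Two recent general methods do not provide a shortcut. The matrix CGMT of \cite{GMH} assumes bounded primal and dual sets and leaves a nested auxiliary problem to be analyzed. The cavity argument of \cite{ZLTL} allows non--Gaussian data, but it requires smooth losses with bounded derivatives, which excludes the squared loss.

\subsection{Notations}
The symbol $\circ$ is the entrywise product, $\mathbf 1$ is the all--ones vector, and $x_+=\max(x,0)$. Limits of random quantities, including $o(1)$ terms, are in probability as $p\to\infty$, and ``w.h.p.'' means with probability tending to one. The letter $K$ stands for constants independent of $p$. The variables $G_1,G_2,S,H,Z$ are independent standard Gaussians. For a convex loss $\ell(y;\cdot)$ and $\tau>0$, the Moreau envelope is
\begin{equation}\label{eq:moreau}
M(y,a;\tau)=\min_{x\in\R}\ \ell(y;x)+\frac{(x-a)^2}{2\tau},
\end{equation}
and $\pi=\pi(y,a;\tau)$ is the minimizer. We recall that $\pi$ is continuous in $(a,\tau)$, that $M$ is convex in $a$, and that $\partial_aM=(a-\pi)/\tau$ and $\partial_\tau M=-(a-\pi)^2/(2\tau^2)$; see, e.g., \cite{TAH}.

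\section{Learning Models}
\subsection{Training Model}
The model is that of \cite{ADS}. Task $t\in\{1,\dots,T\}$ has $n_t$ inputs $a_{t,i}\in\R^p$, with labels
\[
y_{t,i}=\varphi(a_{t,i}^\top\xi_t),\qquad \xi_t=\sigma v_t+v_0 .
\]
The measurable function $\varphi$ may also depend on a noise variable, drawn independently for each sample. The similarity of the tasks is $\rho=1/(1+\sigma^2)$. The learner sees only the subvector $b_{t,i}\in\R^k$ of $a_{t,i}$ indexed by a set $\mathcal S$ of size $k$.

\begin{assumption}[Input/Hidden Vectors]\label{as:1}
The inputs are standard Gaussian, $v_0,\dots,v_T$ are uniform on the unit sphere, and $\mathcal S$ is uniform among the sets of size $k$. All of these are independent.
\end{assumption}
\begin{assumption}[High--dimensional Asymptotics]\label{as:2}
As $p\to\infty$ with $T$ fixed, $p/n_t\to\alpha_t>0$ and $k/n_t\to\kappa_t>0$.
\end{assumption}
The ratio $\theta=\kappa_t/\alpha_t=\lim k/p\in(0,1]$ is the same for all tasks.

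\subsection{A Multi--Task Learning Algorithm}
Let $\gamma_1,\gamma_2\ge0$. For $W=(w_1,\dots,w_T)\in(\R^k)^T$ with average $\bar w$, put
\begin{equation}\label{eq:F}
F(W)=\sum_{t}\frac1{n_t}\sum_{i}\ell(y_{t,i};b_{t,i}^\top w_t)+R(W),\qquad
R(W)=\frac{\gamma_1}2\sum_t\|w_t\|^2+\frac{\gamma_2}2\sum_t\|w_t-\bar w\|^2 .
\end{equation}
The estimator $\widehat W$ is any minimizer of $F$. The loss is $\ell(y;x)=f(y-x)$ or $\ell(y;x)=f(yx)$, where $f:\R\to\R$ is any convex function.

\subsection{Performance Measure}
Fix a measurable prediction rule $\widehat\varphi$, and let $\vartheta=0$ for regression and $\vartheta=1$ for classification. The generalization error of task $t$ is
\[
\mathcal E_{p,t}=4^{-\vartheta}\,\E\big[\big(\varphi(a_{\rm new}^\top\xi_t)-\widehat\varphi(b_{\rm new}^\top\widehat w_t)\big)^2\big],
\]
where the average is over a fresh sample. We also need the expectations in the statements to exist, which is implicit in \cite{ADS}.
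\begin{assumption}[Finite Expectations]\label{as:3}
For every centered jointly Gaussian pair $(V,V')$, the variables $\ell(\varphi(V);V')$, $\varphi(V)^2$ and $\widehat\varphi(V')^2$ are integrable.
\end{assumption}
\noindent{\bf Validation Models}: The examples in \cite{ADS} are linear regression ($\varphi=\widehat\varphi=\mathrm{id}$, squared loss) and binary classification ($\varphi=\widehat\varphi=\mathrm{sign}$, squared or logistic loss). They satisfy Assumption \ref{as:3}.

\section{Symmetric Multi--Task Formulation}
We first state the result for equal sample sizes. Define $Y=\varphi\big((S\sqrt\theta+Z\sqrt{1-\theta})/\sqrt\rho\big)$ and
\begin{align*}
m(q,r,\tau)&=\E\,M(Y,qS+rH;\tau),\\
\mathcal E(q,r)&=4^{-\vartheta}\,\E\Big[\Big(\varphi\big(G_1/\sqrt\rho\big)-\widehat\varphi\big(q\sqrt\theta\,G_1+\sqrt{(1-\theta)q^2+r^2}\,G_2\big)\Big)^2\Big].
\end{align*}
When $\kappa_t=\kappa$ for all $t$, the scalar problem is
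\begin{equation}\label{eq:sym}
\min_{q\in\R,\,r\ge0}\ \sup_{\eta>0}\ \frac{\gamma_1-\eta}2(q^2+r^2)+\frac{q^2}2\,\frac{(\gamma_2+\eta)\eta T}{\eta T+\gamma_2(1-\rho+\rho T)}
+m\Big(q,r,\frac{\kappa}{\gamma_2+\eta}\Big(1+\frac{\gamma_2}{\eta T}\Big)\Big).
\end{equation}
\begin{theorem}[Symmetric Multi--Task Analysis]\label{th:sym}
Let Assumptions \ref{as:1}--\ref{as:3} hold with $\kappa_t=\kappa$ for all $t$. Suppose that $\gamma_1>0$ or, more generally, that problem \eqref{eq:D} below has a unique solution. Then \eqref{eq:sym} has a unique solution $(q^\star,r^\star)$, and $\mathcal E_{p,t}\to\mathcal E(q^\star,r^\star)$. In the degenerate case $q^\star=r^\star=0$, we require $\widehat\varphi$ to be continuous at $0$.
\end{theorem}
\begin{proof}
The appendix deduces this from Theorem \ref{th:gen}.
\end{proof}

\section{General Multi--Task Formulation}
\subsection{Definitions}
For $\eta\in\R^T$ let $C=\diag(\eta)+\gamma_2(I-\mathbf 1\mathbf 1^\top/T)$, and call $\eta$ \emph{admissible} if $C\succ0$. For such $\eta$ put
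\[
N=C^{-1},\qquad L=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top,\qquad B=N\circ L=\rho N+(1-\rho)N\circ I\succ0,\qquad \tau_t=\kappa_tN_{tt}.
\]
For $z=(q,r)$ in $\mathcal Z=\R^T\times[0,\infty)^T$, the scalar cost of \cite{ADS} is
\[
\Psi(z,\eta)=\frac12\sum_t(\gamma_1-\eta_t)(q_t^2+r_t^2)+\frac12q^\top B^{-1}q+\sum_tm(q_t,r_t,\tau_t),
\]
and the scalar problem is
\begin{equation}\label{eq:D}
\min_{z\in\mathcal Z}D(z),\qquad D(z)=\sup_{\eta\text{ admissible}}\Psi(z,\eta).
\end{equation}

\subsection{Asymptotic Predictions}
\begin{theorem}[General Multi--Task Analysis]\label{th:gen}
Let Assumptions \ref{as:1}--\ref{as:3} hold.
\begin{enumerate}
\item[(a)] If $\gamma_1>0$, then \eqref{eq:D} has a unique solution.
\item[(b)] Let $\gamma_1,\gamma_2\ge0$, and suppose that \eqref{eq:D} has a unique solution $z^\star=(q^\star,r^\star)$. Then w.h.p.\ $F$ has a minimizer, and for any choice of minimizer and every task $t$,
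\[
\mathcal E_{p,t}\longrightarrow\mathcal E(q_t^\star,r_t^\star).
\]
In the degenerate case $q_t^\star=r_t^\star=0$, we require $\widehat\varphi$ to be continuous at $0$.
\end{enumerate}
In (b), it is enough that $z^\star$ be the unique minimizer of $D$ among the points whose $q$ lies in some neighborhood of $q^\star$.
\end{theorem}
\begin{proof}
See parts A and B of the appendix.
\end{proof}

\section{Additional Investigations}
This section compares Theorem \ref{th:gen} with the wording in \cite{ADS}, where the minimum is restricted to $q\ge0$. It is not used in the proof.

If the restricted problem has a unique solution and all $q_t^\star>0$, the last sentence of Theorem \ref{th:gen} applies to it directly. For the usual models no such check is needed. Call a model \emph{monotone} if $\varphi$ is nondecreasing for each value of its noise, and either $\ell=f(y-x)$, or $\ell=f(yx)$ with labels $\pm1$ and $f$ nonincreasing.

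\begin{proposition}[Sign Constraint]\label{prop}
For a monotone model, Theorems \ref{th:sym} and \ref{th:gen} remain true with the constraint $q\ge0$. If also $\epsilon\mapsto\E\,\ell(Y;\epsilon S)$ has a negative right derivative at $0$, then the degenerate case does not occur.
\end{proposition}
The proof is in part C of the appendix. The validation models are monotone, and their derivative is $-\E[YS]$ or $-\E[YS]/2$, which is negative. So for these models and $\gamma_1>0$, the statement of \cite{ADS} holds with no added hypothesis.

For general models, none of our three adjustments can be dropped. In the following examples $T=1$, $k=p$ and $\vartheta=0$.

\emph{Sign of $q$.} Take the squared loss, $\gamma_1=0$, $\kappa<1$, $\varphi(x)=-x$ and $\widehat\varphi(x)=x$. Then $\widehat w_1=-\xi_1$ and the error is $0$, but $\mathcal E(q,r)\ge1$ for all $q\ge0$.

\emph{Uniqueness when $\gamma_1=0$.} In linear regression with $\kappa>1$, the minimizers of $F$ form an affine space on which the error takes every value in $[0,\infty)$. No limit formula can hold.

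\emph{The degenerate case.} Take $\gamma_1=1$, $\varphi=0$, $\ell(0;x)=|x|+2x$, and $\widehat\varphi=\mathrm{sign}$ with $\widehat\varphi(0)=0$. The slopes of $\ell$ lie in $[1,3]$, so $\ell-9\tau/2\le M\le\ell-\tau/2$. This gives
\[
-3r\sqrt\kappa\le D(z)-\tfrac12\|z\|^2-\|z\|\,\E|H|\le-r\sqrt\kappa .
\]
Thus $z^\star=0$ for small $\kappa$ but not for large $\kappa$. Written as a supremum over $\tau=\kappa/\eta$, $D(z)$ is convex and hence continuous in $\kappa$. So there is a largest $\kappa_c$ with $z^\star=0$. For each $\kappa>\kappa_c$ the error tends to $1$. It therefore also tends to $1$ if $k/n_1$ approaches $\kappa_c$ slowly enough from above, whereas $\mathcal E(0,0)=0$.

\section{Conclusion}
We reproved the precise asymptotics of \cite{ADS} by matching two bounds. The scalar cost is the lower bound given by Bessel's inequality and the definition of the Moreau envelope. Maximizing over the multipliers selects a point where both are nearly tight. No convexity of $D$ is needed.

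\appendix
\subsection{Gaussian Comparison of Feasible Sets}
Let $\xi_{t,\mathcal S}$ be the subvector of $\xi_t$ indexed by $\mathcal S$, let $e_t=\xi_{t,\mathcal S}/\|\xi_{t,\mathcal S}\|$, and let $P_t=I-e_te_t^\top$. Writing $v_0,\dots,v_T$ as normalized Gaussian vectors, the law of large numbers gives
\begin{equation}\label{eq:geom}
\|\xi_t\|^2\to1/\rho,\qquad\|\xi_{t,\mathcal S}\|^2\to\theta/\rho,\qquad e_j^\top e_t\to L_{jt}.
\end{equation}
By conditioning along almost surely convergent subsequences, we may take $\mathcal S$ and the $\xi_t$ to be deterministic and to satisfy \eqref{eq:geom}. Define $z(W)=(q(W),r(W))\in\mathcal Z$ by
\[
q_t(W)=e_t^\top w_t,\qquad r_t(W)=\|P_tw_t\|,\qquad\text{so that}\quad\|w_t\|^2=q_t(W)^2+r_t(W)^2 .
\]
Put $s_{t,i}=b_{t,i}^\top e_t$. The matrix with rows $b_{t,i}^\top$ can be written as $s_te_t^\top+\Gamma_tP_t$, where the $\Gamma_t$ are standard Gaussian matrices, independent of each other and of $(s,y)$. Let $g_t\in\R^k$ and $h_t\in\R^{n_t}$ be further independent standard Gaussian vectors. For $X=(x_1,\dots,x_T)$ with $x_t\in\R^{n_t}$, define a convex cost, a primary feasible set and an auxiliary feasible set:
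\begin{align*}
J(W,X)&=\sum_t\frac1{n_t}\sum_i\ell(y_{t,i};x_{t,i})+R(W),\\
\mathcal P&=\{(W,X):\ x_t=q_t(W)s_t+\Gamma_tP_tw_t\ \text{ for all }t\},\\
\mathcal A&=\{(W,X):\ \|x_t-q_t(W)s_t-r_t(W)h_t\|\le g_t^\top P_tw_t\ \text{ for all }t\}.
\end{align*}
On $\mathcal P$ we have $J(W,X)=F(W)$.

\begin{theorem}[Gordon \cite{G85}]\label{th:gordon}
Let $(U_{ij})$ and $(U'_{ij})$ be finite Gaussian arrays with equal means. Suppose that $\Cov(U_{ij},U_{i'j'})\ge\Cov(U'_{ij},U'_{i'j'})$ for all indices, with equality when $i=i'$. Then $\min_i\max_jU_{ij}$ stochastically dominates $\min_i\max_jU'_{ij}$.
\end{theorem}
Stochastic domination is preserved by almost sure limits. Taking finer and finer nets, the theorem extends to processes with continuous paths on a product of two compact sets.

\begin{lemma}[Comparison]\label{lem:comp}
Let $\mathcal K$ be a closed set of pairs $(W,X)$, determined by $(s,y)$.
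\begin{enumerate}
\item[(a)] $\P(\mathcal K\cap\mathcal P\ne\emptyset)\le2^T\,\P(\mathcal K\cap\mathcal A\ne\emptyset)$.
\item[(b)] If $\mathcal K$ is convex, then $\P(\mathcal K\cap\mathcal P=\emptyset)\le2^T\,\P(\mathcal K\cap\mathcal A=\emptyset)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $(s,y)$. Intersecting with growing balls, we may assume that $\mathcal K$ is compact and nonempty. Let $\zeta_1,\dots,\zeta_T$ be new independent standard Gaussians, write $w_t^\perp=P_tw_t$, and set
\begin{align*}
\Phi_0&=\sum_tu_t^\top\big(q_t(W)s_t+\Gamma_tw_t^\perp-x_t\big),\qquad
\Phi_1=\Phi_0+\sum_t\zeta_t\|u_t\|\|w_t^\perp\|,\\
\Phi_2&=\sum_t\Big[u_t^\top\big(q_t(W)s_t+\|w_t^\perp\|h_t-x_t\big)-\|u_t\|\,g_t^\top w_t^\perp\Big].
\end{align*}
Below, minima are over $(W,X)\in\mathcal K$ and maxima are over $\|u_1\|,\dots,\|u_T\|\le1$. Then $\mathcal K$ meets $\mathcal P$ exactly when $\min\max\Phi_0\le0$, and it meets $\mathcal A$ exactly when $\min\max\Phi_2\le0$.

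The processes $\Phi_1$ and $\Phi_2$ have equal means. The covariance of $\Phi_1$ at two indices, minus that of $\Phi_2$, is
\[
\sum_t\big(\|u_t\|\|u_t'\|-\langle u_t,u_t'\rangle\big)\big(\|w_t^\perp\|\|w_t'^{\perp}\|-\langle w_t^\perp,w_t'^{\perp}\rangle\big)\ge0,
\]
and this vanishes if $W=W'$ or $u=u'$. So Theorem \ref{th:gordon} applies to $(\Phi_1,\Phi_2)$, and also to $(-\Phi_1,-\Phi_2)$ with the two indices exchanged. Restricting to the event that all $\zeta_t\le0$ gives
\[
2^{-T}\P(\min\max\Phi_0\le0)\le\P(\min\max\Phi_1\le0)\le\P(\min\max\Phi_2\le0),
\]
which is (a). If $\mathcal K$ is convex, then $\min\max\Phi_0=\max\min\Phi_0$, since $\Phi_0$ is bilinear. Restricting to the event that all $\zeta_t\ge0$ gives (b):
\[
2^{-T}\P(\min\max\Phi_0>0)\le\P(\max\min\Phi_1>0)\le\P(\max\min\Phi_2>0)\le\P(\min\max\Phi_2>0).\qedhere
\]
\end{proof}

\subsection{Sharp Asymptotic Analysis of the Multi--Task Formulation}
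\subsubsection{Laws of Large Numbers}
The vectors $\tilde g_t=P_tg_t/\sqrt{\kappa_tn_t}$ satisfy
\begin{equation}\label{eq:orth}
\tilde g_j^\top\tilde g_t\to I_{jt},\qquad\tilde g_j^\top e_t\to0 .
\end{equation}
Since $f$ has an affine minorant, $\ell(y;x)\ge-K(1+|y|)(1+|x|)$. Together with $\ell(y;\pi)+(a-\pi)^2/(2\tau)=M\le\ell(y;a)$, this gives
\begin{equation}\label{eq:env}
|M|+(a-\pi)^2\le K_\tau\big(1+y^2+a^2+\ell(y;a)_+\big),
\end{equation}
with $K_\tau$ locally bounded in $\tau>0$. Let $\nu(q,r,\tau)$ be the mean of $(a-\pi)^2$ at $(y,a)=(Y,qS+rH)$. By \eqref{eq:env} and Assumption \ref{as:3}, $m$ is finite and convex in $(q,r)$, and $\partial_\tau m=-\nu/(2\tau^2)$. In particular $D$ is a supremum of continuous functions, so it is lower semicontinuous.

Fix scalars $q,r,\tau$, and evaluate the $i$th summand below at $(y,a)=(y_{t,i},qs_{t,i}+rh_{t,i})$. Then
\begin{equation}\label{eq:lln}
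\frac1{n_t}\sum_iM\to m(q,r,\tau),\qquad\frac1{n_t}\sum_i(a-\pi)^2\to\nu(q,r,\tau).
\end{equation}
Indeed, the pairs $(y,a)$ are independent copies of $(\varphi(V),\mu_pV+\mu_p'G_1)$, where $V\sim\mathcal N(0,\|\xi_t\|^2)$ is independent of $G_1$ and the coefficients converge by \eqref{eq:geom}. The density of $V$ converges and is bounded by a multiple of one fixed Gaussian density. The right side of \eqref{eq:env} is convex in $a$, so it is at most the sum of its values at the four points $a=\pm KV\pm KG_1$. This bound is integrable under the fixed density. Hence the summands are uniformly integrable and their means converge, and the weak law of large numbers gives \eqref{eq:lln}.

Random convex functions on $\R^d$ that converge pointwise in probability to a finite limit converge uniformly in probability on compact sets \cite[Theorem II.1]{AG}. So for fixed $\tau$, the first limit in \eqref{eq:lln} is uniform over bounded $(q,r)$.

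\subsubsection{The Lower Bound}
For admissible $\eta$, consider the inner product $\langle W,W'\rangle_C=\sum_{j,t}C_{jt}w_j^\top w_t'$. The definition of $C$ gives
\begin{equation}\label{eq:R}
R(W)=\frac12\|W\|_C^2+\frac12\sum_t(\gamma_1-\eta_t)\|w_t\|^2 .
\end{equation}

\begin{lemma}[Lower Bound]\label{lem:low}
Let $\Omega\subset\mathcal Z$ be compact, and let $D>c$ on $\Omega$. Then w.h.p.\ $F(W)>c$ for all $W$ with $z(W)\in\Omega$.
\end{lemma}
\begin{proof}
Fix an admissible $\eta$. The linear form $W\mapsto v^\top w_t$ is the $C$--inner product with $(N_{1t}v,\dots,N_{Tt}v)$. The vectors representing $v^\top w_j$ and $v'^\top w_t$ have $C$--inner product $N_{jt}\,v^\top v'$. By \eqref{eq:geom} and \eqref{eq:orth}, the Gram matrix of the $2T$ forms $e_t^\top w_t$ and $\tilde g_t^\top w_t$ therefore tends to the block diagonal matrix with blocks $B$ and $N\circ I$, which is invertible. Now $W$ is at least as long as its projection onto the span of the representing vectors (Bessel's inequality). Uniformly over $(q,r)=z(W)\in\Omega$, this reads
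\begin{equation}\label{eq:bessel}
\frac12\|W\|_C^2\ge\frac12q^\top B^{-1}q+\sum_t\frac{(\tilde g_t^\top w_t)^2}{2N_{tt}}-o(1).
\end{equation}
If also $(W,X)\in\mathcal A$, then $\|x_t-q_ts_t-r_th_t\|^2\le\kappa_tn_t(\tilde g_t^\top w_t)^2$. So \eqref{eq:moreau} with $\tau=\tau_t=\kappa_tN_{tt}$ and \eqref{eq:lln} give
\begin{equation}\label{eq:loss}
\frac1{n_t}\sum_i\ell(y_{t,i};x_{t,i})\ge m(q_t,r_t,\tau_t)-\frac{(\tilde g_t^\top w_t)^2}{2N_{tt}}-o(1),
\end{equation}
again uniformly. When we add these bounds and use \eqref{eq:R}, the terms with $\tilde g_t$ cancel:
\[
J(W,X)\ge\Psi(z(W),\eta)-o(1).
\]
Finitely many of the open sets $\{\Psi(\cdot,\eta)>c\}$ cover $\Omega$. The maximum of the corresponding functions exceeds $c$ on $\Omega$ by a fixed margin. Hence w.h.p.\ the closed set $\{z(W)\in\Omega,\ J\le c\}$ misses $\mathcal A$. By Lemma \ref{lem:comp}(a), w.h.p.\ it misses $\mathcal P$.
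\end{proof}

\subsubsection{A Matching Point}
To make \eqref{eq:bessel} tight, we take $W$ in the span of the representing vectors. To make \eqref{eq:loss} tight, we take each $x_{t,i}$ to be the minimizer in \eqref{eq:moreau}.

\begin{lemma}[Upper Bound]\label{lem:up}
Let $z=(q,r)\in\mathcal Z$ and $\delta>0$. Then $D(z)<\infty$, and w.h.p.\ some $(W,X)\in\mathcal A$ has $\|z(W)-z\|<\delta$ and $J(W,X)<D(z)+\delta$.
\end{lemma}
\begin{proof}
For admissible $\eta$ we have $0\prec C\preceq\Delta:=\diag(\eta)+\gamma_2I$. So $\eta_t>-\gamma_2$ and $N\succeq\Delta^{-1}$. It follows that $B\succeq\Delta^{-1}$, that is, $B^{-1}\preceq\Delta$. With $M\le\ell$, this gives
\begin{equation}\label{eq:coer}
\Psi(z,\eta)\le\frac{\gamma_1+\gamma_2}2\|z\|^2+\sum_t\E\,\ell(Y;q_tS+r_tH)-\frac12\sum_t(\eta_t+\gamma_2)r_t^2 .
\end{equation}
In particular $D(z)<\infty$.

We may assume that all $r_t>0$, because $D(q,r+\epsilon\mathbf 1)\le D(q,r)+O(\epsilon)$ for $0<\epsilon\le1$. For the first term of $\Psi$, this follows from $\gamma_1-\eta_t<\gamma_1+\gamma_2$. For the last term, note that $\partial_aM=(a-\pi)/\tau$ is a subgradient of $\ell$ at $\pi$, so it lies between $0$ and any subgradient at $a$. Convexity then gives a bound that is integrable and free of $\tau$:
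\[
M(y,a+\epsilon H;\tau)-M(y,a;\tau)\le\epsilon H\,\partial_aM(y,a+H;\tau)\le\epsilon\,|\ell(y;a+2H)-\ell(y;a+H)| .
\]

\emph{Choice of $\eta$.} Let $\Psi_\epsilon(\eta)=\Psi(z,\eta)-\frac\epsilon2\tr N$, with $\epsilon>0$ so small that $\sup\Psi_\epsilon>D(z)-\delta$. Define
\[
\lambda=B^{-1}q,\qquad\nu_t=\nu(q_t,r_t,\tau_t),\qquad\beta_t=\sqrt{\kappa_t\nu_t/\tau_t^2+\epsilon},\qquad Q=(\lambda\lambda^\top)\circ L+\diag(\beta_1^2,\dots,\beta_T^2).
\]
The terms of $\Psi_\epsilon$ that involve $N$ have gradient $-Q/2$ with respect to $N$. Since $\partial N_{jj'}/\partial\eta_t=-N_{jt}N_{tj'}$,
\begin{equation}\label{eq:foc}
2\,\partial\Psi_\epsilon/\partial\eta_t=(NQN)_{tt}-q_t^2-r_t^2 .
\end{equation}
By \eqref{eq:coer}, $\Psi_\epsilon\to-\infty$ when $\|\eta\|\to\infty$ or $C$ approaches a singular matrix. So $\Psi_\epsilon$ has an admissible maximizer $\eta$, which we now fix. There \eqref{eq:foc} vanishes.

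\emph{The point.} Put
\[
w_t=\sum_jN_{tj}(\lambda_je_j+\beta_j\tilde g_j),\qquad x_{t,i}=\pi(y_{t,i},\,q_ts_{t,i}+r_th_{t,i};\,\tau_t).
\]
By \eqref{eq:geom} and \eqref{eq:orth}, the Gram matrix of the vectors $\lambda_je_j+\beta_j\tilde g_j$ tends to $Q$, and
\begin{equation}\label{eq:point}
e_t^\top w_t\to(B\lambda)_t=q_t,\qquad\|w_t\|^2\to(NQN)_{tt},\qquad\tilde g_t^\top w_t\to\beta_tN_{tt}.
\end{equation}
Since \eqref{eq:foc} vanishes, $z(W)\to z$. As $\|s_t\|^2/n_t$ and $\|h_t\|^2/n_t$ tend to $1$, \eqref{eq:lln} now gives
\[
\frac{\|x_t-q_t(W)s_t-r_t(W)h_t\|}{\sqrt{n_t}}\to\sqrt{\nu_t},\qquad\text{while}\qquad
\frac{g_t^\top P_tw_t}{\sqrt{n_t}}\to\sqrt{\kappa_t}\,\beta_tN_{tt}=\sqrt{\nu_t+\epsilon\kappa_tN_{tt}^2}.
\]
So $(W,X)\in\mathcal A$ w.h.p. Finally,
\[
\|W\|_C^2\to\tr(NQ)=q^\top B^{-1}q+\sum_t\frac{\nu_t}{\tau_t}+\epsilon\tr N,\qquad
\frac1{n_t}\sum_i\ell(y_{t,i};x_{t,i})\to m(q_t,r_t,\tau_t)-\frac{\nu_t}{2\tau_t}.
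\]
By \eqref{eq:R}, $J(W,X)\to\Psi(z,\eta)+\frac\epsilon2\tr N=2\Psi(z,\eta)-\Psi_\epsilon(\eta)<D(z)+\delta$.
\end{proof}

\subsubsection{Locating the Solution}
\begin{lemma}[Consistency]\label{lem:loc}
Let $z^\star$ be the unique minimizer of $D$ among the points whose $q$ lies in some neighborhood of $q^\star$. For every $\delta>0$, w.h.p.\ $F$ has a minimizer and all its minimizers satisfy $\|z(\widehat W)-z^\star\|_\infty<\delta$.
\end{lemma}
\begin{proof}
We may take $\delta$ small. Let $\mathcal B\subset\mathcal Z$ be the box given by $|q_t-q_t^\star|\le\delta$ and $0\le r_t\le r_t^\star+\delta$, and let $\Omega=\{z\in\mathcal B:\|z-z^\star\|_\infty\ge\delta\}$. By lower semicontinuity, there is $c$ with $D(z^\star)<c<\min_\Omega D$.

The set $\mathcal W=\{W:z(W)\in\mathcal B\}$ is compact and convex. Apply Lemma \ref{lem:up} at $z^\star$, and then Lemma \ref{lem:comp}(b) to $\{W\in\mathcal W,\ J\le c\}$. This shows that w.h.p.\ the closed convex set $\{F\le c\}$ meets $\mathcal W$. By Lemma \ref{lem:low}, w.h.p.\ it misses $\{z(W)\in\Omega\}$, which contains the boundary of $\mathcal W$. Being connected, it then lies in $\{\|z(W)-z^\star\|_\infty<\delta\}$. It is thus nonempty and compact, and both claims follow.
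\end{proof}

\begin{lemma}[Uniqueness]\label{lem:uniq}
If $\gamma_1>0$, then $D$ has exactly one minimizer.
\end{lemma}
\begin{proof}
Taking $\eta=(\gamma_1/2)\mathbf 1$ and an affine minorant of $m$ gives $D(z)\ge\frac{\gamma_1}4\|z\|^2-K(1+\|z\|)$. So $D$ attains its minimum $D^\star$, and all minimizers have norm less than some $\varrho$. Let $z$ be any of them, and let $W_0$ minimize $F$ on the ball $\|W\|\le\varrho$.

Let $\chi$ be one of the functions $\pm q_t$, $\pm r_t^2$, and write $\chi(W)$ for $\chi(z(W))$. It is $K$--Lipschitz on the ball, and $J+\delta\chi$ is convex for $0<\delta\le\gamma_1/2$. By Lemmas \ref{lem:up} and \ref{lem:comp}(b), w.h.p.\ some $W$ in the ball satisfies
\[
F(W)+\delta\chi(W)\le D^\star+\delta\chi(z)+\delta^2 .
\]
By Lemma \ref{lem:low} and strong convexity, w.h.p.\ $F(W)\ge D^\star-\delta^2+\frac{\gamma_1}2d^2$, where $d=\|W-W_0\|$. Therefore
\[
\delta\big(\chi(W_0)-\chi(z)\big)\le2\delta^2+\delta Kd-\frac{\gamma_1}2d^2\le\Big(2+\frac{K^2}{2\gamma_1}\Big)\delta^2 .
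\]
Since $\delta$ and $\chi$ are arbitrary, $z(W_0)\to z$. But $W_0$ does not depend on the choice of $z$, so $z$ is unique.
\end{proof}

\subsubsection{Asymptotic Characterization of the Generalization Error}
Lemma \ref{lem:uniq} is Theorem \ref{th:gen}(a). For (b), note that $\mathcal E_{p,t}=4^{-\vartheta}\E(\varphi(V)-\widehat\varphi(V'))^2$, where $(V,V')$ is a centered Gaussian pair with variances $\|\xi_t\|^2$ and $\|\widehat w_t\|^2$ and covariance $\|\xi_{t,\mathcal S}\|\,q_t(\widehat W)$. By \eqref{eq:geom} and Lemma \ref{lem:loc}, these three numbers tend to $1/\rho$, $(q_t^\star)^2+(r_t^\star)^2$ and $q_t^\star\sqrt{\theta/\rho}$. They are the parameters of the pair that defines $\mathcal E(q_t^\star,r_t^\star)$.

It remains to see that the expectation is continuous in these parameters. This is clear if $\varphi$ and $\widehat\varphi$ are bounded and continuous in the Gaussian variable. Near a positive variance, all centered Gaussian densities are bounded by a multiple of one fixed Gaussian density. Approximate $\varphi$ and $\widehat\varphi$ by bounded continuous functions in $L^2$ of that density (times the law of the noise). This changes the square root of the expectation by a uniformly small amount, which proves continuity. If instead the variance of $V'$ tends to $0$, then outside any neighborhood of $0$ its density tends to zero under the same domination. Continuity of $\widehat\varphi$ at $0$ then gives $\widehat\varphi(V')\to\widehat\varphi(0)$ in $L^2$. This completes the proof of Theorem \ref{th:gen}.

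\subsubsection{Specializing the Results to Theorem \ref{th:sym}}
With equal $\kappa_t$, the function $D$ is invariant under permutations of the tasks, so its unique minimizer has the form $(q\mathbf 1,r\mathbf 1)$. At such points $\Psi$ is symmetric in $\eta$. It is also concave in $\eta$. Indeed, for unit vectors $e_t$ with Gram matrix exactly $L$,
\[
q^\top B^{-1}q=\min\{\|W\|_C^2:e_t^\top w_t=q_t\text{ for all }t\},\qquad1/N_{tt}=\min\{x^\top Cx:x\in\R^T,\ x_t=1\}
\]
are minima of affine functions of $\eta$, and $M$ is concave and nondecreasing in $1/\tau$. Averaging over permutations, we may restrict the supremum to multipliers $\eta\mathbf 1$ with $\eta>0$. Then $N=(\gamma_2+\eta)^{-1}\big(I+\frac{\gamma_2}{\eta T}\mathbf 1\mathbf 1^\top\big)$, and $\mathbf 1$ is an eigenvector of $B$ with eigenvalue $(\gamma_2+\eta)^{-1}\big(1+\frac{\gamma_2(1-\rho+\rho T)}{\eta T}\big)$. So $\Psi/T$ is the cost in \eqref{eq:sym}.

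\subsection{Proof of Proposition \ref{prop}}
We show that replacing $q$ by its entrywise absolute value $|q|$ does not increase $\Psi$. The Sherman--Morrison formula gives $N=\Delta^{-1}+vv^\top$ with $v\ge0$ entrywise. So $B$ is a positive diagonal matrix plus $\rho vv^\top$. By the same formula, $B^{-1}$ has nonpositive off--diagonal entries, which handles $q^\top B^{-1}q$.

For the Moreau terms, take scalars $q,r\ge0$ and let $A=qS+rH$. Then $Y=\varphi(cA+V_0)$, with $c\ge0$ and $V_0$ independent of $A$. Put $y_\pm=\varphi(V_0\pm c|A|)$, so that $y_+\ge y_-$. In a monotone model $\partial_aM$ is nonincreasing in $y$. Averaging over the sign of $A$ gives
\[
m(q,r,\tau)-m(-q,r,\tau)=\frac12\,\E\int_{-|A|}^{|A|}\big[\partial_aM(y_+,a;\tau)-\partial_aM(y_-,a;\tau)\big]\,da\le0 .
\]
Hence $D(|q|,r)\le D(q,r)$. For $\gamma_1>0$, the unique minimizer therefore has $q^\star\ge0$. In general, if $z^\star$ is the unique minimizer under $q\ge0$, then it is a global minimizer, and every global minimizer satisfies $(|q|,r)=z^\star$. So $z^\star$ is the only one with $q$ near $q^\star$, and Theorem \ref{th:gen}(b) applies. The deduction of Theorem \ref{th:sym} is unchanged.

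Now suppose that $q_t^\star=r_t^\star=0$, and obtain $z'$ from $z^\star$ by raising $q_t$ to $\delta>0$. Formulas \eqref{eq:foc} and \eqref{eq:point} hold at every admissible $\eta$, also for $\epsilon=0$, and \eqref{eq:point} implies $(NQN)_{tt}\ge q_t^2$. Since $r_t=0$, the function $\Psi(z',\cdot)$ is thus nondecreasing in $\eta_t$. The sign pattern of $B^{-1}$, together with $q^\star\ge0$ and $B^{-1}\preceq\Delta$, gives
\[
\Psi(z',\eta)\le D(z^\star)+\frac{\gamma_1+\gamma_2}2\delta^2+m(\delta,0,\tau_t)-m(0,0,\tau_t).
\]
Let $\eta_t\to\infty$, so that $\tau_t\to0$, and then take the supremum over $\eta$. By monotone convergence,
\[
D(z')\le D(z^\star)+\frac{\gamma_1+\gamma_2}2\delta^2+\E\big[\ell(Y;\delta S)-\ell(Y;0)\big].
\]
For small $\delta$ the right side is less than $D(z^\star)$, a contradiction.

\end{document}
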